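\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bE{\mathbf{E}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\def\bM{\mathbf{M}} \def\bQ{\mathbf{Q}} \def\bW{\mathbf{W}}
\def\bX{\mathbf{X}} \def\bY{\mathbf{Y}} \def\bu{\mathbf{u}}
\def\be{\mathbf{e}} \def\bh{\mathbf{h}}
\def\bmu{{\boldsymbol\mu}} \def\bnu{{\boldsymbol\nu}}
\def\bUp{{\boldsymbol\Upsilon}}
\def\cF{\mathcal{F}} \def\cG{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Short Proofs for the Detection of Grassmann Constellations by Data Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-antenna receiver can learn an unknown Grassmann constellation by clustering the subspaces that it receives. Du, Zhu, Zhang and Huang supported this approach with an asymptotic equivalence between \emph{expectation-maximization} (EM) and Grassmann K-means, and with bounds on the separability and connectivity of the clusters. In this work, we give short, elementary proofs of these results. The main tool is one inequality between a projection residual and a subspace distance. First, as the \emph{signal-to-noise ratio} (SNR) grows, it shows that the two algorithms label a symbol identically if the condition number of its channel is within the margin of the current codebook. Their update objectives on the K-means clusters then agree as the dataset grows. An example shows that a condition on the channel is needed. Next, under the isotropic-noise model of the original analysis, the same inequality gives the separability bound above an explicit SNR, with no limit theorem on the manifold. Last, under the flat Gaussian model of that analysis, one union bound gives the connectivity bound for the symbols inside a disk, with the packing constant read as the sphere-packing density.
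\end{abstract}

\section{Introduction}

Non-coherent space-time modulation carries information in the column space of a matrix. Fading leaves that space unchanged, so no channel estimate is needed \cite{hochwald}. At a high SNR, the received subspaces gather around the codewords on the Grassmann manifold. Du, Zhu, Zhang and Huang \cite{du} used this fact to recognize an unknown constellation by clustering. Their central result links \emph{maximum-likelihood} (ML) detection by EM to Grassmann K-means, and their two theorems measure the quality of the clusters. The present work is concerned with simplifying the proofs.

\subsection{Related Work and Motivation}

\subsubsection{EM and Data Clustering}
Euclidean K-means is the small-variance limit of EM \cite[Sec.~9.3]{bishop}. Similar limits are known on spheres and projective spaces \cite{sra}. They are also known for mixtures of low-rank Gaussian models \cite{tipping}, where they lead to clustering by the residual from a subspace \cite{wang}. The particular difficulty in \cite{du} is that EM works on received matrices, which contain the channel gains, whereas K-means sees only subspaces. The two are connected in \cite[Lemmas~2--5]{du} through singular-value decompositions, a bound on the cluster sizes, and a law of large numbers. The E-step is treated there as an approximation, valid for well-conditioned channels. The M-step is analyzed for clusters generated by a single codeword.

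\subsubsection{Performance of Data Clustering}
The separability bound \cite[Theorem~1]{du} is derived from a chi-squared limit law for perturbed subspaces, quoted from \cite{chikuse}. That law describes deviations on the scale of the noise. The theorem concerns deviations of a fixed size, which calls for a tail estimate. The connectivity bound \cite[Theorem~2]{du} is derived by packing a disk with bins, finding the least likely bin, and expanding its probability. We know of no other proofs of these results.

\subsection{Contributions}

The approach of this work is to write both the likelihood and the subspace distance as \emph{projection residuals}. Lemma~\ref{lem:res} compares the two in a few lines.

The first contribution is a proof of the equivalence from this lemma and the strong law of large numbers (Theorem~\ref{thm:em}). The SNR tends to infinity first and the dataset size second. The ideas of bounding by the extreme singular values and of averaging over the channel come from \cite{du}. We dispense with the signal--noise decomposition, the cluster-size lemma and the limit law behind it. The requirement of a well-conditioned channel becomes an explicit inequality, and clusters may mix several codewords.

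The second contribution is a proof of the separability bounds \cite[Theorem~1, Corollary~1]{du} from the same lemma and Markov's inequality (Theorem~\ref{thm:sep}). It uses the isotropic model of \cite{du}, keeps the constants, and holds for every dataset size above an explicit SNR. The perturbation estimate involved is an elementary relative of Wedin's theorem \cite{wedin} and is proved here.

The last contribution is a proof of the connectivity bound with no bins and no expansions (Theorem~\ref{thm:con}). Like the original, it concerns the symbols inside a disk under a flat Gaussian model. It needs at least four symbols and a packing constant of at least $2^{1-D}$ in dimension $D$, a condition that the sphere-packing density meets. The idea of looking for a neighbour closer to the center is borrowed from Baccelli and Bordenave \cite{baccelli} and from Kahle \cite[Sec.~5]{kahle}.

\section{Mathematical Preliminaries}

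\subsection{Grassmann Manifold and Procrustes Distance}
Let $1\le N_t<T$. The Grassmannian $\cG$ is the compact set of $N_t$-dimensional subspaces of $\mathbb{C}^T$, and its real dimension is $D=2N_t(T-N_t)$. A point is represented by a $T\times N_t$ matrix $\bmu$ with orthonormal columns. Write $\bQ_\bmu=\bI-\bmu\bmu^H$, and let $\|\cdot\|$ be the Frobenius norm. The distance called \emph{Procrustes} in \cite{du} and \emph{chordal} in \cite{conway} is
\begin{equation}\label{eq:dist}
d_p(\bX,\bmu)=\|\bQ_\bmu\bX\|=\tfrac{1}{\sqrt2}\|\bQ_\bX-\bQ_\bmu\|.
\end{equation}
Both expressions have the square $N_t-\tr(\bX\bX^H\bmu\bmu^H)$. The second shows that $d_p$ is a metric.

\subsection{Projection Residuals}
A \emph{dominant subspace} of a matrix $\bY$ is a minimizer of the residual $\|\bQ_\bmu\bY\|$ over $\bmu\in\cG$. Equivalently, it is the span of $N_t$ leading left singular vectors of $\bY$.

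\begin{lemma}[Residual and Distance]\label{lem:res}
Let $\bX\in\cG$, and let $\bH$ be an $N_t\times N_r$ matrix with singular values $\lambda_1\ge\dots\ge\lambda_{N_t}>0$. For every $\bmu\in\cG$,
\begin{equation}\label{eq:sandwich}
\lambda_{N_t}\,d_p(\bX,\bmu)\le\|\bQ_\bmu\bX\bH\|\le\lambda_1\,d_p(\bX,\bmu).
\end{equation}
Moreover, any dominant subspace $\bUp$ of $\bY=\bX\bH+\bE$ satisfies
\begin{equation}\label{eq:perturb}
\lambda_{N_t}\,d_p(\bX,\bUp)\le 2\|\bE\|,
\end{equation}
and the factor $2$ can be dropped if $N_r=N_t$.
\end{lemma}
See Appendix~\ref{app:res} for the proof.

\section{System Model}

We use the model of \cite{du}, with $N_t$ transmit antennas, $N_r\ge N_t$ receive antennas and SNR $\rho$. The true codebook $\cF^*\subset\cG$ has $L\ge2$ codewords and minimum distance $d_{\min}>0$. The receiver observes
\begin{equation}\label{eq:model}
\bY_i=\bX_i\bH_i+\sigma\bW_i,\qquad \sigma^2=\frac{N_t}{\rho T},\qquad i=1,\dots,N.
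\end{equation}
Here $\bX_i$ is uniform on $\cF^*$, the entries of $\bH_i$ and $\bW_i$ are $\mathcal{CN}(0,1)$, and all these variables are independent. They are held fixed when $\rho\to\infty$. Almost surely, every $\bH_i$ has rank $N_t$, and we denote its condition number $\lambda_1/\lambda_{N_t}$ by $\kappa_i$. The received \emph{Grassmann symbol} $\bUp_i$ is a dominant subspace of $\bY_i$.

\section{Problem Formulation}

\subsection{Maximum-Likelihood Detection by EM}
Given $\bX_i=\bmu$, the columns of $\bY_i$ are independent, centered and Gaussian with covariance $\bmu\bmu^H+\sigma^2\bI$. The determinant of this matrix does not depend on $\bmu$. Its inverse is $(1+\sigma^2)^{-1}\bI+\beta\bQ_\bmu$, where $\beta=1/(\sigma^2+\sigma^4)$. Hence, as a function of $\bmu$,
\begin{equation}\label{eq:lik}
p(\bY_i\mid\bmu)\propto e^{-\beta\|\bQ_\bmu\bY_i\|^2}.
\end{equation}
An ML codebook maximizes $\prod_i\frac1L\sum_\ell p(\bY_i\mid\bmu_\ell)$. By \eqref{eq:lik}, an EM iteration from the current codebook $\{\hat\bmu_\ell\}$ reads
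\begin{align}
\text{(E-step)}\quad& r_{i,\ell}=\frac{\exp(-\beta\|\bQ_{\hat\bmu_\ell}\bY_i\|^2)}{\sum_j\exp(-\beta\|\bQ_{\hat\bmu_j}\bY_i\|^2)},\label{eq:E}\\
\text{(M-step)}\quad& \text{minimize}\quad J_\ell(\bmu;r)=\frac{1}{NN_r}\sum_i r_{i,\ell}\|\bQ_\bmu\bY_i\|^2\quad\text{for each }\ell.\label{eq:M}
\end{align}

\subsection{Detection by Grassmann K-means}
The K-means algorithm sets $c_{i,\ell}=1$ for the current codeword nearest to $\bUp_i$, with ties broken arbitrarily, and $c_{i,\ell}=0$ for the others. It then replaces the $\ell$-th codeword by a minimizer of
\begin{equation}\label{eq:K}
K_\ell(\bmu)=\frac1N\sum_i c_{i,\ell}\,d_p^2(\bUp_i,\bmu)=\frac1N\sum_i c_{i,\ell}\|\bQ_\bmu\bUp_i\|^2 .
\end{equation}

\section{Constellation Detection: From EM to K-means}

In this section, the two iterations are compared step by step. We first quantify how far the current codebook is from producing a tie.

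\begin{definition}[Margin]
A codebook $\{\bnu_\ell\}_{\ell=1}^L$ has \emph{margin} $\Delta\ge1$ if each $\bX\in\cF^*$ has an index $\ell(\bX)$ such that
\[
d_p(\bX,\bnu_j)>\Delta\,d_p(\bX,\bnu_{\ell(\bX)})\qquad\text{for all }j\ne\ell(\bX).
\]
\end{definition}
If each true codeword has a unique nearest $\bnu_\ell$, the codebook has some margin $\Delta>1$. The true codebook has every margin.

\begin{assumption}[Current Codebook]\label{as:book}
A number $\Delta\ge1$ is fixed. For each $N$, the current codebook converges as $\rho\to\infty$ to a codebook $\{\bnu_\ell\}$ with margin $\Delta$. The current codebook may be constant, or it may depend on the data.
\end{assumption}

\subsection{Comparison of the Two Iterations}

\subsubsection{The E-step}
Let $\rho\to\infty$. Then $\bY_i\to\bX_i\bH_i$, and $\bUp_i\to\bX_i$ by \eqref{eq:perturb}. Therefore
\begin{equation}\label{eq:labels}
c_{i,\ell}\to\mathbb{I}\{\ell=\ell(\bX_i)\}.
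\end{equation}
Since $\beta\to\infty$, the weights \eqref{eq:E} concentrate on the index $j$ minimizing $\|\bQ_{\bnu_j}\bX_i\bH_i\|$, whenever that index is unique. Suppose that $\kappa_i\le\Delta$. For $j\ne\ell=\ell(\bX_i)$, the margin and \eqref{eq:sandwich} give
\[
\|\bQ_{\bnu_j}\bX_i\bH_i\|\ge\lambda_{N_t}d_p(\bX_i,\bnu_j)>\lambda_1d_p(\bX_i,\bnu_\ell)\ge\|\bQ_{\bnu_\ell}\bX_i\bH_i\|.
\]
Thus the weights $r_{i,\ell}$ have the same limits \eqref{eq:labels}.

\subsubsection{The M-step}
The limiting label in \eqref{eq:labels} depends only on $\bX_i$, so we group the symbols by their transmitted codeword. As $\rho\to\infty$, uniformly in $\bmu$,
\begin{equation}\label{eq:diff}
J_\ell(\bmu;c)-K_\ell(\bmu)\to\sum_{\bX\in\cF^*:\,\ell(\bX)=\ell}\tr\big(\bX^H\bQ_\bmu\bX\,\bM_\bX\big),
\end{equation}
where
\[
\bM_\bX=\frac1N\sum_{i=1}^N\mathbb{I}\{\bX_i=\bX\}\Big(\frac{\bH_i\bH_i^H}{N_r}-\bI\Big).
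\]
Each $\bM_\bX$ is an average of i.i.d. matrices with mean zero, so it tends to zero almost surely as $N\to\infty$. Since $\|\bX^H\bQ_\bmu\bX\|\le\sqrt{N_t}$, the right side of \eqref{eq:diff} tends to zero uniformly in $\bmu$.

\subsubsection{The full iteration}
For every $\bmu$,
\[
|J_\ell(\bmu;r)-J_\ell(\bmu;c)|\le\frac1{NN_r}\sum_i|r_{i,\ell}-c_{i,\ell}|\,\|\bY_i\|^2 .
\]
By the result on the E-step, the upper limit of the right side as $\rho\to\infty$ is at most $\frac1{NN_r}\sum_i\|\bH_i\|^2\,\mathbb{I}\{\kappa_i>\Delta\}$. As $N\to\infty$, this average tends almost surely to
\begin{equation}
\varepsilon(\Delta)=\frac1{N_r}\mathbb{E}\big[\|\bH_1\|^2\,\mathbb{I}\{\kappa_1>\Delta\}\big].
\end{equation}
The three steps prove the main result.

\begin{theorem}[Equivalence of EM and K-means]\label{thm:em}
Under the model \eqref{eq:model} and Assumption~\ref{as:book}, the following hold almost surely for every $\ell$.
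\begin{enumerate}
\item[(a)] For every symbol with $\kappa_i\le\Delta$, the E-step becomes nearest-codeword detection: $r_{i,\ell}-c_{i,\ell}\to0$ as $\rho\to\infty$.
\item[(b)] On the nearest-codeword clusters, the M-step becomes centroid computation, whatever the condition numbers:
\[
\lim_{N\to\infty}\lim_{\rho\to\infty}\max_{\bmu\in\cG}|J_\ell(\bmu;c)-K_\ell(\bmu)|=0.
\]
\item[(c)] With the exact EM weights for all symbols,
\[
\limsup_{N\to\infty}\limsup_{\rho\to\infty}\max_{\bmu\in\cG}|J_\ell(\bmu;r)-K_\ell(\bmu)|\le\varepsilon(\Delta).
\]
\end{enumerate}
\end{theorem}

\subsection{Scope of the Equivalence}
Parts (a) and (b) are the two reductions of \cite[Sec.~V-B]{du}, and part (c) bounds the error caused by the remaining symbols. If two objectives differ uniformly by at most $\varepsilon$, a minimizer of one minimizes the other to within $2\varepsilon$. The error behaves as follows.

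\begin{itemize}
\item \textbf{Effect of Array Sizes}: If $N_t=1$, then $\kappa_i=1$ and $\varepsilon(\Delta)=0$. For fixed $N_t$ and $\Delta>1$, we have $\varepsilon(\Delta)\to0$ as $N_r\to\infty$. This follows from the Cauchy--Schwarz inequality, because $\bH_1\bH_1^H/N_r\to\bI$ in mean square and hence $\Pr(\kappa_1>\Delta)\to0$.
\item \textbf{Effect of Codebook Accuracy}: By dominated convergence, $\varepsilon(\Delta)\to0$ as $\Delta\to\infty$. Thus, if $\{\bnu_\ell\}=\cF^*$, part (a) covers every symbol and the limit in (c) is zero, for any array sizes. This includes initialization with one received symbol from each codeword.
\end{itemize}

\begin{remark}[A Condition on the Channel Is Needed]
Take $T=3$, $N_t=L=2$ and $\bX=[\be_1\ \be_2]$. Let $\bnu_1=\mathsf{span}(\be_1,\be_3)$ and $\bnu_2=\mathsf{span}(\be_2,\be_1+\be_3)$. Their squared distances from $\bX$ are $1$ and $1/2$, so K-means selects $\bnu_2$ in the limit. The squared residuals are $\|\bh_2\|^2$ and $\|\bh_1\|^2/2$, where $\bh_k$ is the $k$-th row of $\bH$. Hence EM selects $\bnu_1$ whenever $\|\bh_1\|^2>2\|\bh_2\|^2$, an event of positive probability.
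\end{remark}

The global optima of the two problems agree without such a condition. This complement to Theorem~\ref{thm:em} is proved in Appendix~\ref{app:global}.

\begin{proposition}[Global Optima]\label{prop:global}
Fix $N$ and suppose that every codeword is sent at least once. Almost surely, as $\rho\to\infty$, every ML codebook and every minimizer of $\sum_i\min_\ell d_p^2(\bUp_i,\bmu_\ell)$ over $\cG^L$ converge to $\cF^*$, up to ordering.
\end{proposition}

\section{Performance of Constellation Detection}

The performance analysis in \cite[Sec.~VII]{du} replaces \eqref{eq:model} by approximate signal distributions. We adopt the same approximations and state them as assumptions. Throughout, $\bar\lambda>0$ is the typical channel singular value used there, and $s=\sigma/\bar\lambda$. When $L$ is unknown, clusters are found by \emph{depth-first search} (DFS) in the graph that joins symbols at distance at most $\gamma_0$.

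\subsection{Inter-cluster Separation}

\begin{assumption}[Isotropic Model]\label{as:iso}
The Grassmann symbols are $\bUp_i=\mathsf{span}(\bX_i+s\bW_i)$, where the $\bW_i$ are independent $T\times N_t$ matrices with i.i.d. $\mathcal{CN}(0,1)$ entries.
\end{assumption}

\begin{definition}[Separability Probability]
For $0\le\gamma_0<d_{\min}$, let $p_{\sf sep}$ be the probability of the following joint event. Each of the $N$ symbols is strictly closer to its transmitted codeword than to any other, and symbols from different codewords are more than $\gamma_0$ apart.
\end{definition}
This event implies both the K-means and the DFS separability events of \cite{du}. Put
\begin{equation}\label{eq:x}
\delta=d_{\min}-\gamma_0,\qquad x=\frac{\delta^2}{8s^2}=\frac{\rho T\bar\lambda^2\delta^2}{8N_t}.
\end{equation}
By the triangle inequality, the event occurs if $d_p(\bX_i,\bUp_i)<\delta/2$ for all $i$. Lemma~\ref{lem:res} with $\bH=\bI$ gives $d_p(\bX_i,\bUp_i)\le s\|\bW_i\|$, so it is enough that $\|\bW_i\|^2<2x$ for all $i$. A $\mathcal{CN}(0,1)$ variable $w$ has $\mathbb{E}\,e^{3|w|^2/4}=4$. For $x\ge3TN_t$, Markov's inequality and $4<e^{3/2}$ therefore give
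\begin{equation}\label{eq:markov}
\Pr\big(\|\bW_i\|^2\ge2x\big)\le4^{TN_t}e^{-3x/2}\le e^{-x}\le e^{-x}\sum_{m=0}^{D/2-1}\frac{x^m}{m!}=1-\frac{\gamma(D/2,x)}{\Gamma(D/2)},
\end{equation}
where $\gamma$ is the lower incomplete Gamma function. Independence over $i$ and Bernoulli's inequality complete the proof of the following result.

\begin{theorem}[K-means and DFS Separability]\label{thm:sep}
Under Assumption~\ref{as:iso}, let $\rho\ge24N_t^2/(\bar\lambda^2\delta^2)$. Then, for every $N$ and with $x$ as in \eqref{eq:x},
\begin{equation}
p_{\sf sep}\ge\left[\frac{\gamma(D/2,x)}{\Gamma(D/2)}\right]^N\ge1-Ne^{-x}\sum_{m=0}^{D/2-1}\frac{x^m}{m!}.
\end{equation}
\end{theorem}

The case $\gamma_0=0$ is the bound of \cite[Theorem~1]{du}, and the case $\gamma_0>0$ is that of \cite[Corollary~1]{du}. No remainder term is needed.

\begin{itemize}
\item \textbf{Effect of SNR}: The first inequality in \eqref{eq:markov} holds at every SNR. It gives $p_{\sf sep}\ge1-N4^{TN_t}e^{-3x/2}$, whose exponent is larger than the original one.
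\item \textbf{Effect of Fading}: The exponential rate depends on Assumption~\ref{as:iso}. Under \eqref{eq:model}, the event $\|\bH_i\|\le\sigma$ has probability of order $\rho^{-N_tN_r}$. Given such a channel and $\bX_i$, the matrix $\bY_i/\sigma$ is a standard Gaussian matrix shifted by a matrix of norm at most one. Its dominant subspace is then nearer to a wrong codeword with probability bounded away from zero.
\end{itemize}

\subsection{Intra-cluster Connectivity}

The connectivity analysis of \cite{du} treats the symbols of one cluster that lie in a disk around their codeword. It gives them a chi-squared law for the squared distance and a uniform direction, and it uses Euclidean volumes. These conventions amount to the following model.

\begin{assumption}[Flat Gaussian Model]\label{as:flat}
Independently of the others, each of the $N$ symbols belongs to the given cluster with probability $1/L$. If it does, its position $\bu\in\mathbb{R}^D$ has density $f(\bu)=(2\pi v)^{-D/2}e^{-\|\bu\|^2/(2v)}$, where $v>0$. Distances are Euclidean.
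\end{assumption}

Let $\gamma_0>0$, and let $p_{\sf con}$ be the probability that the DFS graph on the cluster's symbols in the disk $\|\bu\|\le R$ has at most one component. Denote by $f_R$ the value of $f$ on the boundary of the disk. A ball of diameter $\gamma_0$ has volume $\omega=\pi^{D/2}(\gamma_0/2)^D/\Gamma(D/2+1)$.

Suppose that the graph has two or more components. The symbols within $\gamma_0/2$ of the center are mutually adjacent, so some component contains none of them. Let $\bu$ be an innermost symbol of that component. Let $B_\bu$ be the open ball of diameter $\gamma_0$ centered at $\bu-\frac{\gamma_0}{2}\frac{\bu}{\|\bu\|}$. Every point of $B_\bu$ is within $\gamma_0$ of $\bu$ and is strictly closer to the center of the disk than $\bu$ is. Hence $B_\bu$ contains no symbol of the cluster.

Now fix any $\bu$ with $\|\bu\|>\gamma_0/2$. Since $f\ge f(\bu)$ on $B_\bu$, each symbol is a member of the cluster lying in $B_\bu$ with probability at least $t(\bu)/N$, where $t(\bu)=N\omega f(\bu)/L$. For $N\ge4$, a union bound over the choice of the innermost symbol gives
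\[
1-p_{\sf con}\le\frac NL\int_{\gamma_0/2<\|\bu\|\le R}f(\bu)\Big(1-\frac{t(\bu)}{N}\Big)^{N-1}d\bu
\le\frac1\omega\int_{\|\bu\|\le R}t(\bu)\,e^{-3t(\bu)/4}\,d\bu .
\]
Since $te^{-t/4}\le4/e<2$, the last integrand is at most $2e^{-t(\bu)/2}$. The disk has volume $\omega(2R/\gamma_0)^D$, and $f\ge f_R$ on it. This proves the following result.

\begin{theorem}[DFS Connectivity]\label{thm:con}
Under Assumption~\ref{as:flat}, for $N\ge4$ and all $R,\gamma_0>0$, the connectivity probability within the disk satisfies
\begin{equation}\label{eq:con}
p_{\sf con}\ge1-2\Big(\frac{2R}{\gamma_0}\Big)^D\exp\Big(-\frac{N\omega f_R}{2L}\Big).
\end{equation}
\end{theorem}

The parameters in \cite{du} are $R=a/\sqrt\rho$ and $v=s^2$. With these values and $\eta_D=2^{1-D}$, the bound \eqref{eq:con} is exactly
\begin{equation}\label{eq:orig}
p_{\sf con}\ge1-\eta_D(4a)^D\gamma_0^{-D}\rho^{-D/2}e^{-c_0\gamma_0^D\rho^{D/2}N/L},
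\end{equation}
where
\[
c_0=\frac{2^{1-5D/2}}{\eta_D\,D\,\Gamma(D/2)}\Big(\frac{T\bar\lambda^2}{N_t}\Big)^{D/2}e^{-a^2T\bar\lambda^2/(2N_t)} .
\]
This is the bound of \cite[Theorem~2]{du}. Its right side decreases with $\eta_D$, so it holds for every $\eta_D\ge2^{1-D}$.

\begin{remark}[The Constants]
In \cite{du}, $\eta_D$ is the fraction of the disk filled by the packed bins, a constant depending on $D$ whose value is left open. We read it as the optimal sphere-packing density in $\mathbb{R}^D$, which is at least $2^{1-D}$ by the Minkowski--Hlawka theorem \cite[Ch.~1]{sloane}. Smaller values are not covered. The choice $v=s^2$ follows the normalization of \cite[Lemma~6]{du}. Under Assumption~\ref{as:iso}, the first-order displacement $s\bQ_\bX\bW$ has variance $s^2/2$ per real coordinate instead. Theorem~\ref{thm:con} covers this choice too, and it then gives \eqref{eq:orig} with $2\bar\lambda^2$ in place of $\bar\lambda^2$.
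\end{remark}

\section{Concluding Remarks}
One comparison between residual and distance yields both the high-SNR relation between EM and Grassmann K-means and the separability bound of the isotropic model. In the flat model, connectivity within a disk follows from the existence of an inward neighbour. Sharp counterparts of the two performance bounds under the exact fading model are a natural subject for further work.

\appendix

\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}
The bounds \eqref{eq:sandwich} follow from \eqref{eq:dist} and $\lambda_{N_t}^2\bI\preceq\bH\bH^H\preceq\lambda_1^2\bI$. Taking $\bmu=\bUp$ gives
\[
\lambda_{N_t}d_p(\bX,\bUp)\le\|\bQ_\bUp(\bY-\bE)\|\le\|\bQ_\bUp\bY\|+\|\bE\|.
\]
By the minimality of $\bUp$, we have $\|\bQ_\bUp\bY\|\le\|\bQ_\bX\bY\|=\|\bQ_\bX\bE\|\le\|\bE\|$. If $N_r=N_t$, then $\bY$ has only $N_t$ columns, so $\bQ_\bUp\bY=\mathbf{0}$. \qed

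\subsection{Proof of Proposition~\ref{prop:global}}\label{app:global}
By \eqref{eq:lik}, an ML codebook minimizes
\[
-\frac1\beta\sum_i\log\Big(\frac1L\sum_\ell e^{-\beta\|\bQ_{\bmu_\ell}\bY_i\|^2}\Big),
\]
which is within $(N\log L)/\beta$ of $\sum_i\min_\ell\|\bQ_{\bmu_\ell}\bY_i\|^2$. Using \eqref{eq:perturb} for the K-means cost, we see that the two costs converge uniformly on $\cG^L$ to
\[
\sum_i\min_\ell\|\bQ_{\bmu_\ell}\bX_i\bH_i\|^2\qquad\text{and}\qquad\sum_i\min_\ell d_p^2(\bX_i,\bmu_\ell).
\]
Both limits are continuous and nonnegative. By \eqref{eq:sandwich}, each vanishes exactly when the codebook contains all transmitted codewords, that is, when it is an ordering of $\cF^*$. Every limit point of minimizers is therefore such an ordering, and the claim follows from the compactness of $\cG^L$. \qed

\end{document}
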